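\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\gd}{\gamma_{\rm d}}
\newcommand{\tr}{\operatorname{tr}}

\title{Anisotropic Shrinking and the Optimal Number of Updates in Online Large Margin Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Without being told the maximum margin $\gd$, the margin perceptron with variable shrinking attains a fraction $1-\epsilon$ of it after about $\epsilon^{-2}R^2/\gd^2$ updates, where $R$ is the radius of the data. We give a margin-error-driven algorithm which attains the same accuracy, for any order of presentation, after at most $(1+9\epsilon)\epsilon^{-2}R_n^2/\gd^2+O(n\epsilon^{-1}\ln(2R/\gd))$ updates, simultaneously for all $n\ge0$. Here $R_n\le R$ is the largest distance of a pattern from the best $n$-dimensional subspace. In dimension $d$ the bound is $O(d\epsilon^{-1}\ln(2R/\gd))$. These estimates follow from a single formula which also covers partial or exact knowledge of $\gd$. We prove that no deterministic online algorithm improves on this formula by more than an absolute constant factor, whatever the rate of decay of the $R_n$. The price is a more expensive update, which requires solving convex programs on the margin errors made so far.
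\end{abstract}

\section{Introduction}
Bounds on the generalization error of linear classifiers favor hyperplanes which stay far from the training data \cite{Vap}. When the data arrive one at a time it is natural to look for such a hyperplane with an algorithm that changes its state only on margin errors, and to measure its performance by the number of these updates. For patterns of length at most $R$ and maximum margin $\gd$ the perceptron needs at most $R^2/\gd^2$ updates \cite{Nov} but guarantees no margin. With a fixed positive threshold in its condition the guarantee approaches one half of the maximum \cite{KM}.

Several algorithms reach any fraction $1-\epsilon$ of $\gd$ without knowing its value. ALMA \cite{Gen}, aggressive ROMMA \cite{LL} and PUMMA \cite{IHT} do so in $O(\epsilon^{-2}R^2/\gd^2)$ updates. Panagiotakopoulos and Tsampouka \cite{PT} brought the leading constant down to $1$ by shrinking the weight vector with a variable factor (their Theorem~2). With a constant factor tuned to $\gd$ they obtained the bound $O((\epsilon^{-1}R^2/\gd^2)\ln\epsilon^{-1})$ (their Theorem~1). More recently Ho-Nguyen et al.\ \cite{HKNS} replaced $R$ by the diameter of the classes at the cost of a logarithmic factor, the dependence on $\epsilon^{-1}$ remaining quadratic. A bound $O(\epsilon^{-1}R^2/\gd^2)$ is known for Gilbert's algorithm \cite{Gil,GJ}, and the rates of such methods survive weaker access to the data \cite{BPZ}. These methods, however, must be handed the worst pattern of the whole set or be told that no violating pattern is left. An online algorithm receives neither piece of information.

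A second line of work exploits the shape of the data. The mistake bound of the second-order perceptron \cite{CCG} involves their spectrum, and methods which localize the solution in a convex body \cite{GNT,YJY} have mistake bounds depending on the dimension $d$. These results concern classification errors rather than the accuracy of the margin. For convex minimization Obozov and Gasnikov \cite{OG} determined the number of oracle calls in every dimension. Their strongly convex rate corresponds in our notation to $d\ln(1+R^2/(d\epsilon\gd^2))$. To use a cutting-plane method online when $\gd$ is unknown one may restart it for each guess $R(1-\epsilon/2)^i$ of the margin. This yields $O(d\epsilon^{-1}\ln(2R/\gd)\ln(2R/(\epsilon\gd)))$ updates. For a different problem, Halbey et al.\ \cite{HWP} save a logarithmic factor of this kind by retaining the cuts between searches.

Our aim here is to determine how many updates are really needed. We first have to describe the data more finely, since the bound $\epsilon^{-2}R^2/\gd^2$ of \cite{PT} turns out to be asymptotically the best possible in terms of $R$, $\gd$ and $\epsilon$ alone. We use the Kolmogorov widths $R=R_0\ge R_1\ge\dots$ of the training set. We construct one algorithm, ignorant of the widths, whose bound keeps the leading constant of \cite{PT} with $R$ replaced by any $R_n$. Each of the $n$ discarded directions costs only $O(\epsilon^{-1}\ln(2R/\gd))$ updates. In dimension $d$ this is exponentially better than \cite{PT} in $R/\gd$, quadratically better in $\epsilon^{-1}$, and better than restarting by a logarithmic factor. The same formula accounts for a known upper bound on $\gd$, so it covers the settings of both theorems of \cite{PT} and those in between. We also prove a matching lower bound. The improvement concerns the number of updates and not the runtime: our updates are much more expensive than those of a perceptron.

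Section 2 fixes the notation and describes the algorithm. The upper and lower bounds are established in Sect.~3. Section 4 discusses the cost of an update and Sect.~5 concludes. The proofs of the lemmas are collected in the Appendix.

\section{The Algorithm}
As in \cite{PT} each instance is extended by a constant coordinate $\rho$, if a bias is wanted, and is multiplied by its label. The result is a finite set $Y\subset\mathbb R^d$ of patterns. For a non-empty $S\subseteq Y$ let
\[
g(S)=\max_{\|\vec u\|=1}\ \min_{\vec y\in S}\ \vec u\cdot\vec y \enspace.
\]
We assume that the maximum directional margin $\gd=g(Y)$ is positive. The widths of $Y$ are
\[
R_n=\min_{\dim L\le n}\ \max_{\vec y\in Y}\ {\rm dist}(\vec y,L)\enspace,\qquad n=0,1,2,\dots
\]
with $L$ ranging over linear subspaces. Thus $R\equiv R_0$ is the largest length of a pattern, $R_n=0$ for $n\ge d$, and $\gd\le g(S)\le R$. For $\lambda>0$ we define an effective dimension and its logarithmic integral by
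\begin{equation}
\label{DG}
D(\lambda)=\min_{n\ge0}\left\{128n+\frac{R_n^2}{\lambda}\right\}\enspace,\qquad
\Gamma(\lambda)=\int_\lambda^\infty D(s)\,\frac{ds}{s}\enspace.
\end{equation}
The function $D(\lambda)$ is non-increasing, whereas $\lambda D(\lambda)$ is non-decreasing and at most $R^2$. Consequently, for $K\ge1$,
\begin{equation}
\label{DGprop}
D(\lambda)\le\Gamma(\lambda)\le R^2/\lambda\enspace,\quad D(\lambda)\le KD(K\lambda)\enspace,\quad \Gamma(\lambda)\le K\Gamma(K\lambda)\enspace.
\end{equation}

The patterns are presented one at a time in an arbitrary order in which each of them keeps reappearing. After $t$ updates the algorithm holds a weight vector $\vec a_t$, a threshold $b_t$ and the set $S_t$ of the patterns that caused the updates. Its state changes only if the presented pattern satisfies
\begin{equation}
\label{cond}
\vec a_t\cdot\vec y\le b_t\enspace.
\end{equation}

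Given $S\subseteq Y$ and a threshold $b$, the weight vector is obtained from the convex program
\begin{equation}
\label{prog}
\begin{split}
P_S(b)=\min\big\{\,\|\vec a\|^2-32\ln\det B\ :\ \ &0\prec B\preceq I,\\
&\vec a\cdot\vec y\ge b+\|B\vec y\|\ \ \forall\vec y\in S\,\big\}
\end{split}
\end{equation}
over vectors $\vec a$ and symmetric matrices $B$. We write $\vec a_S(b)$ for the optimal vector. The constraints say that every point $\vec a+B\vec v$, $\|\vec v\|\le1$, of an ellipsoid has inner product at least $b$ with all of $S$. Clearly $P_S(b)$ is non-negative and does not decrease when $S$ or $b$ grows.

To see the purpose of $B$, suppose that it were frozen at $I$. A margin error would then raise $\|\vec a\|^2$ by at least $1$, while $\|\vec a\|$ could never exceed $(b+R)/\gd$. The choice $b=(1-\epsilon)R/\epsilon$ would give accuracy $\epsilon$ in $\epsilon^{-2}R^2/\gd^2$ updates, as in \cite{PT}. In (\ref{prog}) the unit ball is allowed to shrink along the directions in which the data are spread out, and it pays only a logarithmic penalty for doing so. A much smaller threshold then suffices.

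The inputs are the accuracy $0<\epsilon<1$ and a number $\bar\gamma\ge\gd$. If nothing is known about the margin we set $\bar\gamma=\infty$. Initially $S_0=\emptyset$, $\vec a_0=\vec 0$ and $b_0=0$. When $\vec y$ satisfies (\ref{cond}) the following update takes place.
\begin{enumerate}
\item Set $S_{t+1}=S_t\cup\{\vec y\}$, $g_{t+1}=g(S_{t+1})$ and $\theta_{t+1}=(1-\epsilon)\min\{g_{t+1},\bar\gamma\}$.
\item Shrink the threshold to $b=b_tg_{t+1}/g_t$ (with $b=0$ if $t=0$).
\item If $b<\theta_{t+1}\|\vec a_{S_{t+1}}(b)\|$, raise $b$ to any value for which $b=\theta_{t+1}\|\vec a_{S_{t+1}}(b)\|$.
\item Set $b_{t+1}=b$ and $\vec a_{t+1}=\vec a_{S_{t+1}}(b)$.
\end{enumerate}
We call this the margin algorithm with anisotropic shrinking. Since $g_t\le R$, all values $\bar\gamma\ge R$ produce the same run. In the analysis we therefore take $\gd\le\bar\gamma\le R$, the case $\bar\gamma=R$ representing no prior knowledge.

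Several ingredients are borrowed. Program (\ref{prog}) is a regularized form of the one behind the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh \cite{TKE}. Constraints of the same shape, combined with a log-determinant objective, appear in confidence-weighted learning \cite{CDP} and in Gaussian margin machines \cite{CMP}. Comparing the margin of a pattern with a running upper bound on $\gd$ is the idea of \cite{LL,PDM,HKNS}. Our analysis rests on the interplay between the constraint $B\preceq I$ and the rule for the threshold, which together make restarts unnecessary.

\section{Theoretical Analysis}
We need three facts about program (\ref{prog}). The first records its optimality conditions, which resemble John's decomposition of the identity \cite{John}. For later use we allow a weight on the first term of the objective.

\begin{lemma}
\label{lemma1}
Let $\omega>0$ and replace $\|\vec a\|^2$ in (\ref{prog}) with $\omega\|\vec a\|^2$. The program has a unique solution $(\vec a,B)$, which depends continuously on $b$. There are numbers $\alpha_{\vec y}\ge0$, $\vec y\in S$, vanishing unless the constraint of $\vec y$ is tight, and a matrix $0\preceq\Lambda\preceq I$ such that
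\begin{equation}
\label{kkt}
\omega\vec a=\sum_{\vec y\in S}\alpha_{\vec y}\vec y\enspace,\qquad
\sum_{\vec y\in S}c_{\vec y}\hat{\vec y}\hat{\vec y}^{\top}=I-\Lambda\enspace,\qquad
B\Lambda=\Lambda B=\Lambda\enspace.
\end{equation}
Here $\hat{\vec y}=B\vec y/\|B\vec y\|$ and $c_{\vec y}=\alpha_{\vec y}\|B\vec y\|/16$. The optimal value is a convex function of $b$ with subgradient $2A$, where $A=\sum\alpha_{\vec y}$.
\end{lemma}

The second is our counterpart of the volume reduction inequality of \cite{TKE}. It shows that the freedom to shrink the ellipsoid does not lower the guaranteed progress per update.

\begin{lemma}
\label{lemma2}
If $S\subseteq Y$, $\vec y_*\in Y$ and $\vec a_S(b)\cdot\vec y_*\le b$, then
\[
P_{S\cup\{\vec y_*\}}(b)\ge P_S(b)+1\enspace.
\]
\end{lemma}

The third is where the widths enter.

\begin{lemma}
\label{lemma3}
Let $\emptyset\ne S\subseteq Y$, $g=g(S)$ and $b\ge0$.
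\begin{itemize}
\item[(i)] If $b\le(1-\eta)g\|\vec a_S(b)\|$ with $0<\eta\le1$, then
\begin{equation}
\label{X}
\|\vec a_S(b)\|^2\le X^2(g,\eta)\equiv\min_{n\ge0}\left\{\frac{R_n^2}{\eta^2g^2}+\frac{32n}{\eta}\right\}\enspace.
\end{equation}
\item[(ii)] The function $\phi_S(\tau)\equiv P_S(g\tau)-\tau^2$ is locally Lipschitz. For almost all $\tau>0$ and all $n\ge0$
\begin{equation}
\label{slope}
|\phi_S^{\prime}(\tau)|\le2\left(\frac{R_n}{g}+\min\left\{\frac{16n}{\tau},4\sqrt n\right\}\right)\enspace.
\end{equation}
\item[(iii)] $P_S(b)-2\|\vec a_S(b)\|^2\le P_S(0)\le\Gamma(\gd^2)$.
\end{itemize}
\end{lemma}

We can now state our main result.

\begin{theorem}
\label{theorem1}
For every order of presentation the margin algorithm with anisotropic shrinking converges after $t_{\rm c}$ updates, where
\begin{equation}
\label{tbound}
t_{\rm c}\le T(\gd)\equiv\frac{\Gamma(\epsilon\gd^2)-\Gamma(\epsilon\bar\gamma^2)}{\epsilon}+9\,\Gamma(\epsilon\gd^2)\enspace.
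\end{equation}
The margin $\gd^{\prime}$ of the final weight vector satisfies
\begin{equation}
\label{fbound}
f\equiv\frac{\gd^{\prime}}{\gd}\ge\frac{\gd^{\prime}}{\min\{g_{t_{\rm c}},\bar\gamma\}}>1-\epsilon\enspace,
\end{equation}
and the middle expression can be evaluated after the run.
\end{theorem}

\begin{proof}
Let $\eta(g)=1-(1-\epsilon)\min\{1,\bar\gamma/g\}$, a non-decreasing function with values in $[\epsilon,1)$. For $t\ge1$ put
\[
\eta_t=\eta(g_t)\enspace,\quad X_t=X(g_t,\eta_t)\enspace,\quad\tau_t=b_t/g_t\enspace,\quad\phi_t=\phi_{S_t}\enspace,
\]
and let $\tau_0=0$. Then $\theta_t=(1-\eta_t)g_t$. By Lemma \ref{lemma3}(i) every $b>g_tX_t$ satisfies $b>\theta_t\|\vec a_{S_t}(b)\|$. By continuity the value sought in step 3 therefore exists. After each update we have
\begin{equation}
\label{inv}
b_t\ge\theta_t\|\vec a_t\|>0\enspace.
\end{equation}
If the updates come to an end, no pattern satisfies (\ref{cond}) and (\ref{inv}) gives $\gd^{\prime}>\theta_{t_{\rm c}}$. This proves (\ref{fbound}), so it remains to count the updates.

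The sequences $g_t$ and $\eta_t$ are non-increasing. Hence $X_t$ and $(1-\eta_t)X_t$ are non-decreasing. Also $X_t\ge1$ because $g_t\le R$. Step 2 leaves $\tau$ unchanged. If step 3 raises it, the new value is $(1-\eta_t)\|\vec a_t\|$ and Lemma \ref{lemma3}(i) applies. By induction and (\ref{inv}) we obtain
\begin{equation}
\label{tau}
\tau_{t-1}\le\tau_t\le(1-\eta_t)X_t\enspace,\qquad\|\vec a_t\|\le X_t\enspace.
\end{equation}

We follow the potential $\phi_t(\tau_t)$ and start with the effect of steps 1 and 2. We claim that for $t\ge1$
\begin{equation}
\label{step}
\phi_{t+1}(\tau_t)\ge\phi_t(\tau_t)+1-J_t\enspace,\qquad
J_t\equiv\int_{g_{t+1}}^{g_t}\frac{2D(\eta(g)g^2)}{\eta(g)\,g}\,dg\enspace.
\end{equation}
Let $q=g_t/g_{t+1}\ge1$. For $g_t/2\le g\le g_t$ a comparison of (\ref{DG}) with (\ref{X}) gives $D(\eta(g)g^2)/\eta(g)\ge X_t^2g_t^2/g^2$. Integrating, we get
\begin{equation}
\label{J}
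J_t\ge X_t^2\left(\min\{q,2\}^2-1\right)\enspace.
\end{equation}
If $q>2$, the monotonicity of $P$, Lemma \ref{lemma3}(iii) and (\ref{tau}) give
\[
P_{S_{t+1}}(g_{t+1}\tau_t)\ge P_{S_t}(0)\ge P_{S_t}(b_t)-2X_t^2\enspace.
\]
This implies (\ref{step}) since $2X_t^2\le3X_t^2-1\le J_t-1$. Suppose instead that $q\le2$. Lemma \ref{lemma2} at the threshold $b_t=g_{t+1}q\tau_t$ reads
\[
\phi_{t+1}(q\tau_t)\ge\phi_t(\tau_t)+1-(q^2-1)\tau_t^2\enspace.
\]
Choose the $n$ attaining the minimum that defines $X_t$. Then $R_n/g_t\le\eta_tX_t$ and $16n\le\eta_tX_t^2/2$. Integrating (\ref{slope}) and using $2q/(q+1)\le4/3$ and $2\ln q\le q^2-1$ we find
\begin{align*}
\phi_{t+1}(q\tau_t)-\phi_{t+1}(\tau_t)&\le2q(q-1)\tau_t\frac{R_n}{g_t}+32n\ln q\\
&\le(q^2-1)\left(\frac43\tau_t\frac{R_n}{g_t}+16n\right)\enspace.
\end{align*}
Moreover, by (\ref{tau}),
\begin{align*}
\tau_t^2+\frac43\tau_t\frac{R_n}{g_t}+16n&\le X_t^2\left((1-\eta_t)^2+\frac43\eta_t(1-\eta_t)+\frac{\eta_t}{2}\right)\\
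&=X_t^2\left(1-\frac{\eta_t}{6}-\frac{\eta_t^2}{3}\right)\le X_t^2\enspace.
\end{align*}
Thus $\phi_{t+1}(\tau_t)\ge\phi_t(\tau_t)+1-(q^2-1)X_t^2$, and (\ref{step}) follows from (\ref{J}).

We turn to step 3. By (\ref{slope}) all the $|\phi_t^{\prime}|$ are bounded by the single function
\[
\psi(\tau)=2\min_{n\ge0}\left(\frac{R_n}{\gd}+\min\left\{\frac{16n}{\tau},4\sqrt n\right\}\right)\enspace.
\]
Raising $\tau$ from $\tau_t$ to $\tau_{t+1}$ therefore lowers the potential by at most $\int_{\tau_t}^{\tau_{t+1}}\psi$, and these intervals do not overlap. Lemma \ref{lemma2} with $S=\emptyset$ gives $\phi_1(\tau_0)\ge1$. Summing (\ref{step}) and then using Lemma \ref{lemma3}(iii), we see that after $t$ updates
\begin{equation}
\label{sum}
t-\sum_{i=1}^{t-1}J_i-\int_0^{\tau_t}\psi\ \le\ \phi_t(\tau_t)\ \le\ \phi_t(0)+\int_0^{\tau_t}\psi\ \le\ \Gamma(\gd^2)+\int_0^{\tau_t}\psi\enspace.
\end{equation}

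To estimate the integral of $\psi$ let $\beta(s)=(D(s\gd^2)/s)^{1/2}$ for $\epsilon\le s\le1$. This function is continuous, piecewise smooth and strictly decreasing, and $\tau_t\le X_t\le\beta(\epsilon)$. If $n$ attains $D(s\gd^2)$, there is $p\in[0,1]$ with $R_n/\gd=ps\beta(s)$ and $128n=(1-p^2)s\beta^2(s)$. Hence
\[
\psi(\beta(s))\le2s\beta(s)\left(p+\frac{1-p^2}{8}\right)\le2s\beta(s)\enspace.
\]
The choice of $n$ belonging to $s=1$ also shows that $\psi\le2(1+8^{-1/2})\beta(1)\le3\beta(1)$ everywhere. Splitting the integral at $\beta(1)$, integrating by parts and using (\ref{DGprop}) we obtain
\begin{align}
\int_0^{\beta(\epsilon)}\psi&\le3\beta^2(1)-\int_\epsilon^1s\,(\beta^2)^{\prime}(s)\,ds\nonumber\\
&=2D(\gd^2)+D(\epsilon\gd^2)+\Gamma(\epsilon\gd^2)-\Gamma(\gd^2)\le3\,\Gamma(\epsilon\gd^2)\enspace.\label{psi}
\end{align}

Finally, the $J_i$ are integrals over non-overlapping subintervals of $[\gd,R]$. On $[\gd,\bar\gamma]$ we have $\eta(g)=\epsilon$, and the integral over this range equals the first term of (\ref{tbound}). For $g>\bar\gamma$ the variable $\lambda=\eta(g)g^2=g(g-(1-\epsilon)\bar\gamma)$ satisfies $d\lambda/\lambda\ge dg/(\eta(g)g)$. This range therefore contributes at most $2\Gamma(\epsilon\bar\gamma^2)\le2\Gamma(\epsilon\gd^2)$. Inserting these bounds and (\ref{psi}) into (\ref{sum}) gives (\ref{tbound}), with $9=2+1+2\cdot3$. \qed
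\end{proof}

\begin{remark}
For every $n$ we have $D(s)\le R_n^2/s+\min\{128n,R^2/s\}$. Integration gives
\begin{align}
\frac{\Gamma(\epsilon\gd^2)-\Gamma(\epsilon\bar\gamma^2)}{\epsilon}&\le\frac{R_n^2}{\epsilon^2}\left(\frac1{\gd^2}-\frac1{\bar\gamma^2}\right)+\frac{256n}{\epsilon}\ln\frac{\bar\gamma}{\gd}\enspace,\nonumber\\
\Gamma(\epsilon\gd^2)&\le\frac{R_n^2}{\epsilon\gd^2}+128n\ln\left(1+\frac{R^2}{n\epsilon\gd^2}\right)\enspace,\label{known}
\end{align}
the last term being $0$ for $n=0$. Without any knowledge of the margin we thus have
\begin{equation}
\label{unknown}
t_{\rm c}\le(1+9\epsilon)\frac{R_n^2}{\epsilon^2\gd^2}+O\left(\frac n\epsilon\ln\frac{2R}{\gd}\right)\qquad\forall n\ge0\enspace.
\end{equation}
The choice $n=0$ recovers the bound $\epsilon^{-2}R^2/\gd^2+O(\epsilon^{-1}R^2/\gd^2)$ that follows from Theorem~2 of \cite{PT}, while $n=d$ gives $O(d\epsilon^{-1}\ln(2R/\gd))$. The gap is not due to a loose analysis in \cite{PT}. By Remark~6 of that paper, variable shrinking tuned to a small accuracy $\epsilon$ needs about $\epsilon^{-2}R^2/\gd^2$ updates on every training set.
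\end{remark}

\begin{remark}
If the margin is approximately known, in the sense that $\bar\gamma\le(1+\epsilon)\gd$, the first term of (\ref{tbound}) is at most $2D(\epsilon\gd^2)$ and $t_{\rm c}\le11\,\Gamma(\epsilon\gd^2)$. With $n=0$ in (\ref{known}) this is the bound of Theorem~1 of \cite{PT} without the factor $\ln\epsilon^{-1}$. The orders given by $n=0$ and $n=d$ in this special case are those known in oracle models \cite{GJ,OG}, and we do not claim them as new. The intermediate values of $n$ can give much smaller bounds than either.
\end{remark}

\begin{remark}
Small widths do not require a small dimension. In the extended space used for the 2-norm soft margin \cite{FS} each pattern receives a private coordinate of size $\Delta$. If the patterns had $n$ coordinates before the extension then $R_n\le\Delta$, so $\Delta$ replaces $R$ in the leading term of (\ref{unknown}). Next, $R_2$ never exceeds the larger of the two class diameters, as the span of one pattern from each class shows. Increasing $\rho$ in order to bring $\gd$ close to the geometric margin therefore has only a logarithmic cost. Finally, if $R_n\le Rn^{-\nu}$ for all $n\ge1$ and a fixed $\nu>0$, then $\Gamma(\lambda)=O((R^2/\lambda)^{1/(2\nu+1)})$. In that case $t_{\rm c}=O(\epsilon^{-1}(R^2/(\epsilon\gd^2))^{1/(2\nu+1)})$ in any dimension, and the factor $\epsilon^{-1}$ in front disappears if $\gd$ is known.
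\end{remark}

We proceed to the lower bound. Consider any deterministic online algorithm which holds a weight vector $\vec w$ and may change it after each presentation. No restriction is placed on its memory or its runtime. We call the presentation of $\vec y$ \emph{charged} if it is followed by a change of $\vec w$ or if $\vec w\cdot\vec y\le(1-\epsilon)\gd\|\vec w\|$. For an algorithm that updates whenever the latter inequality holds, as ours does by (\ref{inv}), every charged presentation is an update.

Fix a non-increasing sequence of non-negative numbers $R_n$, with $R_0=R$, and numbers $0<\gamma\le\bar\gamma\le R$. Let $\mathcal C$ be the class of training sets, in a space of sufficiently large dimension, whose widths are at most $R_0,R_1,\dots$ and whose maximum margin lies in $[\gamma,\bar\gamma]$. Let $D$, $\Gamma$ and $T$ now be computed from the given sequence. By Theorem \ref{theorem1} our algorithm makes at most $T(\gamma)$ updates on every member of $\mathcal C$.

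\begin{theorem}
\label{theorem2}
Let $R_1=R$, $\gamma\le R/4$ and $\epsilon\le1/16$. For every deterministic online algorithm, even one which knows $\mathcal C$, there are a training set in $\mathcal C$ and an order of presentation with at least $c\,T(\gamma)$ charged presentations, where $c>0$ is an absolute constant. Moreover, if $R_n=R$ for all $n$ and $\bar\gamma=R$, the number of charged presentations can be made at least
\begin{equation}
\label{sharp}
\left\lfloor\left(1-\frac\gamma R\right)^4\frac{R^2}{\epsilon^2\gamma^2}\right\rfloor\enspace.
\end{equation}
\end{theorem}

\begin{proof}
The indices $j\ge1$ with $R_j^2\ge j\lambda$ form an initial segment, whose length we denote by $N(\lambda)$. For $\lambda\le R^2$ we have $N(\lambda)\ge1$, and the choice $n=N(\lambda)+1$ in (\ref{DG}) gives
\begin{equation}
\label{DN}
D(\lambda)\le129(N(\lambda)+1)\le258N(\lambda)\enspace.
\end{equation}
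Let $\vec e_0,\vec e_1,\dots$ be orthonormal and let $L_n$ be the span of $\vec e_0,\dots,\vec e_{n-1}$. We call a pattern admissible if it lies within $R_n$ of $L_n$ for all $n\ge0$. A pattern $s\vec e_0+r\vec e_j$ of length at most $R$ with $j\ge1$ and $|r|\le R_j$ is admissible. We describe three adversaries. Once its training set is complete, each of them cycles through it forever.

The first adversary uses bisection, in the manner of the resisting oracles of \cite{NY}. Let $\lambda_*=64\epsilon\gamma^2\le R^2$ and $n=N(\lambda_*)$. For each $j=1,\dots,n$ it maintains an interval $[m-\ell,m+\ell]$, starting with $m=0$ and $\ell=\sqrt{\epsilon/n}$. As long as $R_j\ell\ge8\epsilon\gamma$ it presents the admissible pattern
\[
\vec y=(1-\epsilon)\gamma\vec e_0+\sigma\frac{R_j}{2}(\vec e_j-m\vec e_0)\enspace,
\]
where $\sigma=\pm1$ is chosen so that $\sigma\vec w\cdot(\vec e_j-m\vec e_0)\le0$. Thus $\vec w\cdot\vec y\le(1-\epsilon)\gamma\|\vec w\|$. It then replaces the interval with $m+\sigma[\ell/2,\ell]$, which divides $\ell$ by $4$. At the end it picks $v_j$ in the last interval of each $j$ and sets $\vec v=\sum_jv_j\vec e_j$ and $\vec u=(\vec e_0+\vec v)/\|\vec e_0+\vec v\|$. Since $\|\vec v\|^2\le\epsilon$, each presented pattern satisfies
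\[
\vec u\cdot\vec y\ge\frac{(1-\epsilon)\gamma+2\epsilon\gamma}{\sqrt{1+\epsilon}}\ge\gamma\enspace.
\]
The pattern $\gamma\vec u$ is admissible because it lies in $L_{n+1}$ and within $\gamma\sqrt\epsilon\le R_n$ of $L_1$. Adding it produces a member of $\mathcal C$ with $\gd=\gamma$, for which all the above presentations are charged. With $Q_j=R_j^2/(n\lambda_*)\ge1$ their number is
\[
M_1=\sum_{j=1}^n\left(1+\lfloor\log_{16}Q_j\rfloor\right)\ge\frac14\sum_{j=1}^n(1+\ln Q_j)\enspace.
\]
On the other hand $n^n/n!\le e^n$ implies
\[
\int_{\lambda_*}^{R^2}N(\lambda)\frac{d\lambda}{\lambda}=\sum_{j=1}^n\ln\frac{R_j^2}{j\lambda_*}\le\sum_{j=1}^n(1+\ln Q_j)\le4M_1\enspace.
\]
From (\ref{DGprop}), (\ref{DN}) and $\Gamma(R^2)\le1\le M_1$ we conclude that
\begin{equation}
\label{M1}
\Gamma(\epsilon\gamma^2)\le64\,\Gamma(\lambda_*)=O(M_1)\enspace.
\end{equation}

The other two adversaries rely on the following observation. Suppose that adding a pattern $\vec y$ produces a set $S\in\mathcal C$ and that the current $\vec w$ satisfies
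\begin{equation}
\label{force}
\vec w\cdot\vec y\le(1-\epsilon)g(S)\|\vec w\|\enspace.
\end{equation}
The adversary then cycles through $S$ until $\vec w$ changes. If this never happens, $S$ is the training set and $\vec y$ is charged infinitely often. We may therefore assume that each such addition produces a change of $\vec w$.

The second adversary lowers the margin slowly. Let $h_0=\min\{\bar\gamma,R/2\}$ and $h_i=h_0(1+5\epsilon)^{-i}$, and let $K$ be the last index with $h_K\ge\gamma$. The numbers $n_i=N(16\epsilon h_i^2)$ are positive and non-decreasing. The adversary starts from the pattern $h_0\vec e_0$. In round $i=1,\dots,K$ it adds, for $j=1,\dots,n_i$ in turn,
\[
\vec y=h_i\left(\vec e_0+2\sigma_j\sqrt{n_i\epsilon}\,\vec e_j\right)\enspace,
\]
where $\sigma_j=\pm1$ is chosen so that $\sigma_j\vec w\cdot\vec e_j\le0$. Then $\vec w\cdot\vec y\le h_i\|\vec w\|$. The pattern is admissible since $h_i\le R/2$ and $2h_i\sqrt{n_i\epsilon}\le R_{n_i}/2\le R_j/2$. Consider the vector $\vec e_0+\sqrt{\epsilon/n_i}\sum_{k\le j}\sigma_k\vec e_k$, formed with the signs of the current round. Its length is at most $\sqrt{1+\epsilon}$. Its inner product with the patterns of this round is $h_i(1+2\epsilon)$, and with all earlier ones at least $h_{i-1}(1-2\epsilon)\ge h_i(1+2\epsilon)$. The current set $S$ thus satisfies
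\[
h_0\ge g(S)\ge h_i\frac{1+2\epsilon}{\sqrt{1+\epsilon}}\ge\frac{h_i}{1-\epsilon}\enspace.
\]
Hence $S\in\mathcal C$ and (\ref{force}) holds. This forces $M_2=\sum_{i=1}^Kn_i$ charged presentations, and $\sum_{i=1}^KD(\epsilon h_i^2)=O(M_2)$ by (\ref{DGprop}) and (\ref{DN}).

The first term of $T(\gamma)$ is the integral of $2D(\epsilon g^2)/(\epsilon g)$ over $[\gamma,\bar\gamma]$. If $\bar\gamma>h_0$ then $\bar\gamma\le2h_0$ and $\gamma\le h_0/2$. As $D$ is non-increasing, the integral is in all cases at most twice the one over $[\gamma,h_0]$. Splitting the latter at the points $h_i$ and using $\ln(1+5\epsilon)\le5\epsilon$, (\ref{DGprop}) and (\ref{M1}) we get
\[
T(\gamma)\le20\sum_{i=1}^KD(\epsilon h_i^2)+20D(\epsilon\gamma^2)+9\,\Gamma(\epsilon\gamma^2)=O(\max\{M_1,M_2\})\enspace.
\]
This proves the first assertion.

For (\ref{sharp}) let $s=\gamma/R$, $r^2=R^2(1-s)$ and $\delta=\epsilon/(1-s)$. The third adversary maintains a vector $\vec p$ with $\vec p\cdot\vec y\ge1$ for all current patterns, so that their margin is at least $h=1/\|\vec p\|$. It starts with the pattern $\sqrt{R\gamma}\,\vec e_0$ and $\vec p=\vec e_0/\sqrt{R\gamma}$. At each step it takes a unit vector $\vec e$ orthogonal to $\vec w$, to $\vec p$ and to all current patterns. It adds $\vec y=(1-\delta)h^2\vec p+r\vec e$ and replaces $\vec p$ with $\vec p+(\delta/r)\vec e$. The property of $\vec p$ is preserved, and the new value $h^{\prime}$ of $h$ satisfies $h^{\prime-2}=h^{-2}+\delta^2/r^2$. Since $h^2\le R\gamma$ we have $\|\vec y\|\le R$ and $h^2/r^2\le2s$. Furthermore $\vec w\cdot\vec y\le(1-\delta)h\|\vec w\|$ and
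\[
(1-\delta)\frac{h}{h^{\prime}}\le(1-\delta)\sqrt{1+2s\delta^2}\le1-\delta+s\delta=1-\epsilon\enspace,
\]
so (\ref{force}) holds. The number of steps that keep $h\ge\gamma$ is the integer part of $(\gamma^{-2}-(R\gamma)^{-1})r^2/\delta^2$, which is (\ref{sharp}). \qed
\end{proof}

\begin{remark}
By (\ref{sharp}) the leading constant in Theorem~2 of \cite{PT} cannot be lowered, and neither can the coefficient $1$ of the first term of (\ref{tbound}). We have made no attempt to optimize the other constants. Some assumption on $R_1$ is needed in Theorem \ref{theorem2}, because for collinear data a single pattern reveals the optimal direction.
\end{remark}

\begin{remark}
For $d\ge2$ take $R_n=R$ if $n<d$ and $R_n=0$ otherwise. The first two adversaries then work inside $\mathbb R^d$, and $D(\lambda)=\min\{R^2/\lambda,128d\}$. For $\epsilon\le\min\{1/d,1/16\}$ and $\gamma\le R/4$ the optimal number of charged presentations in $\mathbb R^d$, when the margin is only known to be at least $\gamma$, is therefore $\Theta(d\epsilon^{-1}\ln(R/\gamma))$. When the margin is known, the dependence on $\epsilon^{-1}$ in fixed dimension is only logarithmic.
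\end{remark}

\section{Implementation}
By (\ref{kkt}) the weight vector is a non-negative combination of the margin errors, as it is for the perceptron. The solution of (\ref{prog}) is unique and hence invariant under the reflection through the span of $S$. Thus $B$ is block diagonal with respect to this span and its orthogonal complement, and the second block equals the identity. After $t$ updates the program can therefore be written in dimension at most $\min\{t,d\}$, using only inner products of stored patterns. Kernels may be used, and testing (\ref{cond}) costs the same as for a perceptron.

An update is more demanding. Step 1 is a hard margin problem on the stored patterns. Step 3 is a search in one variable, for which the proof of Theorem \ref{theorem1} guarantees a sign change. Each trial value requires solving (\ref{prog}), a determinant maximization problem of the kind treated by the interior-point method of \cite{VBW}. Our analysis assumes that these subproblems are solved exactly. We have not analyzed rounding errors or carried out experiments, and we make no claim that the algorithm runs faster than those of \cite{PT}. It is intended for situations in which margin errors, stored patterns or changes of the deployed classifier are the costly events.

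\section{Conclusions}
We determined, up to an absolute constant factor, the number of updates that a deterministic online algorithm needs in order to approximate the maximum margin, as a function of the widths of the data, the accuracy and the prior information on the margin. The familiar bound $\epsilon^{-2}R^2/\gd^2$ is the right one for data that may extend to their full radius in very many directions. Each direction that can be singled out costs a number of updates which is only linear in $\epsilon^{-1}$ and logarithmic in $R/\gd$, and anisotropic shrinking achieves this without being told which directions these are. We leave open whether the bound of Theorem \ref{theorem1} can be attained with an update given in closed form.

\appendix

\section{Proof of Lemma 1}
\begin{proof}
For every real $b$ the program is strictly feasible: take $B=I/2$ and a large multiple of the optimal direction. The objective is strictly convex, and its sublevel sets in the feasible region are compact. Hence there is a unique solution. The constraints are jointly convex in $(\vec a,B,b)$, so the optimal value is convex, and therefore continuous, in $b$. If $b_i\to b$, the corresponding solutions stay in a compact set on which $B$ is positive definite. Each of their limit points is feasible and optimal for $b$, which proves continuity of the solution.

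By strict feasibility there are multipliers $\alpha_{\vec y}\ge0$ and $\Lambda\succeq0$, obeying complementary slackness, such that the solution minimizes
\[
\omega\|\vec a\|^2-32\ln\det B+2\sum_{\vec y\in S}\alpha_{\vec y}\left(b+\|B\vec y\|-\vec a\cdot\vec y\right)+32\tr\left(\Lambda(B-I)\right)\enspace.
\]
This expression is affine in $b$ with slope $2A$, so weak duality gives the subgradient. Stationarity in $\vec a$ is the first relation of (\ref{kkt}). The third follows from $\tr(\Lambda(I-B))=0$, both factors being positive semidefinite. Stationarity in $B$ reads
\[
MB+BM=32(B^{-1}-\Lambda)\enspace,\qquad M=\sum_{\vec y\in S}\alpha_{\vec y}\frac{\vec y\vec y^{\top}}{\|B\vec y\|}\enspace.
\]
Since $B\succ0$ this linear equation determines $M$ uniquely, and $16(B^{-2}-\Lambda)$ satisfies it. Thus $BMB/16=I-\Lambda$. This is the second relation of (\ref{kkt}), and it implies $\Lambda\preceq I$. \qed
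\end{proof}

\section{Proof of Lemma 2}
\begin{proof}
Let $(\vec a,B)$ be the solution for $S$, with the notation of Lemma \ref{lemma1} for $\omega=1$, and let $(\vec a^{\prime},B^{\prime})$ be the solution for $S\cup\{\vec y_*\}$. Put
\[
\vec v=\vec a^{\prime}-\vec a\enspace,\quad\vec z=B^{-1}\vec v\enspace,\quad C=\left(B^{-1}B^{\prime2}B^{-1}\right)^{1/2}\enspace,\quad E=C-I\enspace.
\]
Every pattern satisfies $\vec v\cdot\vec y=\|B\vec y\|\,\vec z\cdot\hat{\vec y}$ and
\[
\|B^{\prime}\vec y\|=\|B\vec y\|\,\|C\hat{\vec y}\|\ge\|B\vec y\|(1+\hat{\vec y}^{\top}E\hat{\vec y})\enspace.
\]
If $c_{\vec y}>0$ the old constraint of $\vec y$ is tight, so $\vec v\cdot\vec y\ge\|B^{\prime}\vec y\|-\|B\vec y\|$. For the new pattern $\vec v\cdot\vec y_*\ge\|B^{\prime}\vec y_*\|$. Writing $\vec e=\hat{\vec y}_*$ we obtain
\begin{equation}
\label{cut}
\xi_{\vec y}\equiv\vec z\cdot\hat{\vec y}-\hat{\vec y}^{\top}E\hat{\vec y}\ge0\quad\mbox{if }c_{\vec y}>0\enspace,\qquad\vec z\cdot\vec e\ge1+\vec e^{\top}E\vec e\enspace.
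\end{equation}
Define
\[
\Xi=\sum c_{\vec y}\xi_{\vec y}\enspace,\qquad U=-\tr(\Lambda E)\enspace,\qquad V=\tr E-\ln\det(I+E)\enspace.
\]
By (\ref{kkt}) we have $\vec a\cdot\vec v=16\sum c_{\vec y}\,\vec z\cdot\hat{\vec y}=16(\Xi+\tr E+U)$. Since $\det B^{\prime}=\det B\det C$, the increase of the optimal value is
\begin{equation}
\label{gain}
G=\|\vec v\|^2+32(\Xi+U+V)\enspace.
\end{equation}
Clearly $\Xi,V\ge0$. A vector $\vec x$ in the range of $\Lambda$ is fixed by $B$, whence $\|C\vec x\|=\|B^{\prime}\vec x\|\le\|\vec x\|$ and $\vec x^{\top}E\vec x\le0$. The matrix $-\Lambda^{1/2}E\Lambda^{1/2}$ is therefore positive semidefinite with trace $U$. It follows that $U\ge0$ and, as $\|\Lambda^{1/2}\vec e\|\le1$, that $(\Lambda\vec e)^{\top}E(\Lambda\vec e)\ge-U$.

Let $F=(\tr E^2)^{1/2}$, $r=\|\vec z-\vec e\|$ and $Z=(\vec z^{\top}(I-\Lambda)\vec z)^{1/2}$. From $B^{-1}\Lambda B^{-1}=\Lambda$ we get
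\begin{equation}
\label{znorm}
\|\vec z\|^2=Z^2+\vec v^{\top}\Lambda\vec v\le Z^2+\|\vec v\|^2\enspace.
\end{equation}
Also $\|(I-\Lambda)\vec e\|\le Z+r$, so that
\[
\vec e^{\top}E\vec e=(\Lambda\vec e)^{\top}E(\Lambda\vec e)+(\vec e-\Lambda\vec e)^{\top}E(\vec e+\Lambda\vec e)\ge-U-2F(Z+r)\enspace.
\]
Together with (\ref{cut}) and (\ref{znorm}) this yields
\[
r^2=\|\vec z\|^2-2\vec z\cdot\vec e+1\le Z^2+\|\vec v\|^2-1+2U+4FZ+4Fr\enspace.
\]
Using $4Fr\le r^2+4F^2$ we arrive at
\begin{equation}
\label{one}
1\le\|\vec v\|^2+2U+(Z+2F)^2\enspace.
\end{equation}

Suppose now that $G<1$. Then $\|\vec v\|<1$ and $\Xi,V<1/32$. The function $s-\ln(1+s)$ is at least $s^2/3$ for $-1<s\le1/2$ and exceeds $1/12$ for $s>1/2$. Applying this to the eigenvalues of $E$ gives $F^2\le3V$. By (\ref{kkt}) we have $\sum c_{\vec y}(\vec z\cdot\hat{\vec y})^2=Z^2$ and $\sum c_{\vec y}(\hat{\vec y}^{\top}E\hat{\vec y})^2\le\tr((I-\Lambda)E^2)\le F^2$. The Cauchy-Schwarz inequality, (\ref{cut}) and (\ref{znorm}) then give
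\[
Z^2=\sum c_{\vec y}(\vec z\cdot\hat{\vec y})\left(\xi_{\vec y}+\hat{\vec y}^{\top}E\hat{\vec y}\right)\le\|\vec z\|\,\Xi+ZF\le(Z+1)\Xi+ZF\enspace.
\]
Hence $Z\le\Xi+F+\sqrt\Xi\le2\sqrt\Xi+F$ and
\[
(Z+2F)^2\le\left(2\sqrt\Xi+3\sqrt{3V}\right)^2\le31(\Xi+V)\enspace.
\]
Substituting into (\ref{one}) and comparing with (\ref{gain}) we get $G\ge1$, a contradiction. \qed
\end{proof}

\section{Proof of Lemma 3}
\begin{proof}
We use the notation of Lemma \ref{lemma1} and set $x=\|\vec a\|$. Let $L$ be a subspace attaining $R_n$ and let $\Pi$ be the orthogonal projection onto $BL$. Since $0\prec B\preceq I$ we have $\|(I-\Pi)B\vec y\|\le R_n$, and therefore
\[
\|B\vec y\|=\|B\vec y\|\left(\|\Pi\hat{\vec y}\|^2+\|(I-\Pi)\hat{\vec y}\|^2\right)\le\|B\vec y\|\,\|\Pi\hat{\vec y}\|^2+R_n\enspace.
\]
By (\ref{kkt}) this implies $\sum\alpha_{\vec y}\|B\vec y\|\le16\tr(\Pi(I-\Lambda))+R_nA\le16n+R_nA$. We take the inner product of the first relation of (\ref{kkt}) with $\vec a$, using complementary slackness, and also with the optimal direction of $S$. Adding the fact that the margin of $\vec a$ on $S$ is at most $g$ we obtain
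\begin{equation}
\label{basic}
\omega x^2\le(b+R_n)A+16n\enspace,\qquad gA\le\omega x\enspace,\qquad b\le gx\enspace.
\end{equation}
If $b\le(1-\eta)gx$, the first two inequalities give
\[
x^2\le\frac{R_n}{\eta g}\,x+\frac{16n}{\eta\omega}\le\frac{x^2}{2}+\frac{R_n^2}{2\eta^2g^2}+\frac{16n}{\eta\omega}\enspace,
\]
that is,
\begin{equation}
\label{xomega}
x^2\le\frac{R_n^2}{\eta^2g^2}+\frac{32n}{\eta\omega}\enspace.
\end{equation}
For $\omega=1$ this is (i).

For (ii) let $\omega=1$ and $b=g\tau$. The function $P_S$ is finite and convex on the real line, hence locally Lipschitz. Wherever it is differentiable $\phi_S^{\prime}(\tau)=2(gA-\tau)$. Let $m=\max\{gA,\tau\}$. By (\ref{basic}) we have $m\le x$ and
\[
m\,|gA-\tau|=m^2-bA\le x^2-bA\le\frac{R_n}{g}\,m+16n\enspace.
\]
Thus $|gA-\tau|\le R_n/g+16n/m$, and trivially $|gA-\tau|\le m$. Since $m\ge\tau$ and $\min\{m,16n/m\}\le4\sqrt n$, inequality (\ref{slope}) follows.

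For (iii) the subgradient inequality and (\ref{basic}) with $\omega=1$ give $P_S(0)\ge P_S(b)-2bA\ge P_S(b)-2x^2$. To bound $P_S(0)$ let $H(\omega)$ be the optimal value of the weighted program at $b=0$. Being a minimum of affine functions of $\omega$ it is concave, with $H^{\prime}(\omega)=x^2$ almost everywhere. The choice $B=I$ shows that $0\le H(\omega)\le\omega R^2/\gd^2$. By (\ref{xomega}) with $\eta=1$ we have $x^2\le D(\gd^2/\omega)/\omega$. Therefore
\[
P_S(0)=H(1)\le\int_0^1D(\gd^2/\omega)\,\frac{d\omega}{\omega}=\Gamma(\gd^2)\enspace,
\]
which completes the proof. \qed
\end{proof}

\end{document}
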